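# Optimal Stopping with Non-Linear Costs: Concavity in Time and One-Sided Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which running costs $h(t,y)\ge 0$ make the stopping problem one-sided for every random walk, or every Lévy process, and every non-decreasing concave pay-off. Among continuous costs, these are exactly the ones that are non-decreasing in the state and non-increasing in time. A cost of time alone must therefore be concave. Under any convex non-linear cost of time, each process that has finite positive mean and can move downwards admits a concave pay-off with a disconnected stopping set. The positive results follow from a complete class theorem without moment assumptions: every finite stopping time is dominated, for all these pay-offs and monotone costs at once, by a single, possibly randomized, passage time over a non-decreasing boundary. For non-decreasing log-concave pay-offs and continuous discount functions decreasing to zero, the corresponding necessary and sufficient condition is log-convexity of the discount function.

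**Keywords:** Optimal stopping; Non-linear costs; Threshold times; Complete class; Random walks; Lévy processes.

**Subject Classifications:** 60G40; 62L15; 60G51.

## 1 INTRODUCTION

Building on the generalized parking problem ([15, 2]), Christensen and Sohr [5] showed that a random walk with a concave increasing pay-off should be stopped at a threshold if the running cost is a non-decreasing function of the state. Their costs are linear, in that the price of an observation does not depend on how many have been taken. The analogous results for log-concave pay-offs ([6, 4, 9]) use a constant discount rate. This article determines how much of that linearity is needed.

One might expect convex costs to be harmless, since they only strengthen the incentive to stop. We show that they destroy the one-sided structure, and that concave costs are the ones which preserve it. The usual criterion for time-dependent problems ([8], [11, Proposition 5.3]) cannot detect this distinction. It requires $A\gamma-h$ to be monotone in the state, where $A$ is the generator and $\gamma$ the pay-off. This does not follow from concavity of $\gamma$, and it is unaffected by a cost that depends on time only.

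Our main tool is a comparison of stopping times. Any finite stopping time can be replaced by a passage time over a rising boundary, which improves all concave pay-offs and all monotone costs simultaneously. Such a time stops at a running maximum, so concavity can be applied path by path. We prove this first for random walks and then for Lévy processes, and in each case we show that the conditions on continuous costs are necessary. The last section treats discounting.

## 2 DISCRETE PROBLEM

Let $X$ be a real random walk with $X_0=0$, adapted to a filtration $(\mathcal F_n)$ such that $X_{n+1}-X_n$ is independent of $\mathcal F_n$. No moments are assumed. A *rule* is a stopping time with values in $\mathbb N_0\cup\{\infty\}$ that may use an independent uniform random variable known at time $0$. It is *finite* if it is a.s. finite.

Let $\Gamma$ be the set of non-decreasing concave functions $\mathbb R\to\mathbb R$. For $\gamma\in\Gamma$ and a Borel function $h:\mathbb N\times\mathbb R\to[0,\infty)$, put
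$$V(n,y):=\sup_\tau \mathbb E\Big(\gamma(y+X_\tau)-\sum_{i=1}^{\tau}h(n+i,y+X_i)\Big).$$
The supremum runs over the finite rules for which $\gamma(y+X_\tau)^-$ and the total cost are integrable. By Fubini's theorem, randomization does not change $V$.

The stopping set at time $n$ is $\mathcal S_n:=\{y\mid V(n,y)=\gamma(y)\}$. The problem is *one-sided* if each $\mathcal S_n$ is an upper set, that is, a right half-line, $\mathbb R$ or $\emptyset$.

**Assumption 2.1.** The cost is non-increasing in time and non-decreasing in the state.

We write $\mathcal K$ for the class of Borel functions $k:\mathbb N_0\times\mathbb R\to[0,\infty]$ with these two monotonicity properties.

**Definition 2.2.** A rule $T$ is a *passage rule* if there is a non-decreasing $b:\mathbb N_0\to[-\infty,\infty]$ such that a.s.
$$X_n\le b(n)\ \text{ for } n<T,\qquad X_T\ge b(T)\ \text{ on }\{T<\infty\}.$$
A finite rule $T$ *dominates* a finite rule $\tau$ if
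$$\mathbb E\gamma(X_T)\ge \mathbb E\gamma(X_\tau)\quad\text{for all }\gamma\in\Gamma\text{ with }\mathbb E\gamma(X_\tau)^-<\infty,\tag{1}$$
$$\mathbb E\sum_{i=0}^{T-1}k(i,X_i)\le \mathbb E\sum_{i=0}^{\tau-1}k(i,X_i)\quad\text{for all }k\in\mathcal K.\tag{2}$$

A passage rule is thus a first passage time over $b$, with the decisions on the boundary left free. It satisfies $X_T=\max_{n\le T}X_n\ge0$ on $\{T<\infty\}$.

We identify a rule with the sequence $p_n=\mathbb P(T=n\mid\mathcal F_\infty)$, $n\in\mathbb N_0$. The rules then form the set
$$\mathcal R=\Big\{(p_n)\ \Big|\ p_n\in L^\infty(\mathcal F_n),\ p_n\ge0,\ \sum_n p_n\le1\Big\},$$
which is convex and compact in the product of the weak* topologies. The rules with values in $\{0,\dots,N-1,\infty\}$ form a closed convex subset $\mathcal R_N$.

For a convex non-increasing $\ell:\mathbb R\to[0,\infty)$ and $k\in\mathcal K$, define
$$L_{\ell,k}(T):=\mathbb E\Big(\ell(X_T)1_{\{T<\infty\}}+\sum_{0\le i<T}k(i,X_i)\Big).$$
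By monotone convergence, this is an increasing limit of continuous affine functionals. Hence it is affine and lower semicontinuous on $\mathcal R$.

**Lemma 2.3.** Let $k\in\mathcal K$ be bounded, with $k(n,\cdot)$ strictly increasing for $n<N$ and zero for $n\ge N$. Then every minimizer of $L_{\ell,k}$ on $\mathcal R_N$ is a passage rule.

*Proof.* Put $U_N:=0$ and, for $n<N$,
$$Q_n(x):=k(n,x)+\mathbb E\,U_{n+1}(x+X_1),\qquad U_n:=\ell\wedge Q_n,\qquad G_n:=\ell-Q_n.$$
The functions $Q_n$ and $U_n$ are bounded. Telescoping gives, for $T\in\mathcal R_N$,
$$L_{\ell,k}(T)=U_0(0)+\sum_{n<N}\Big(\mathbb E\big(G_n^+(X_n);T=n\big)+\mathbb E\big(G_n^-(X_n);T>n\big)\Big).$$
So the minimizers are the rules that a.s. stop only where $G_n\le0$ and continue only where $G_n\ge0$.

In the same way, $Q_n(x)$ is the minimum of
$$\mathbb E\Big(\ell(x+X_\rho)1_{\{\rho<\infty\}}+\sum_{0\le j<\rho}k(n+j,x+X_j)\Big)\tag{3}$$
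over the rules $\rho\in\mathcal R_{N-n}$ with $\rho\ge1$. This minimum is attained by the first $j\ge1$ with $n+j<N$ and $G_{n+j}(x+X_j)\le0$.

Since $U_{N-1}\ge U_N$ and $k$ is non-increasing in time, backward induction shows that $U_n$ and $Q_n$ are non-increasing in $n$. Hence $G_n$ is non-decreasing in $n$, and so is
$$b(n):=\sup\{x\mid G_n(x)\ge0\}\quad(n<N),\qquad b(n):=\infty\quad(n\ge N).$$
By definition, $G_n<0$ on $(b(n),\infty)$. It remains to show that $G_n>0$ on $(-\infty,b(n))$.

Suppose this holds at all times after $n$ and before $N$. Let $x'<b(n)$, and choose $x\in(x',b(n)]$ with $G_n(x)\ge0$. Let $\rho$ be the above minimizer of (3) for $x$. On $\{\rho<\infty\}$, the induction hypothesis gives
$$x+X_\rho\ge b(n+\rho)\ge b(n)\ge x,$$
so $X_\rho\ge0$. Convexity and monotonicity of $\ell$ then yield
$$\ell(x')-\ell(x'+X_\rho)1_{\{\rho<\infty\}}\ \ge\ \ell(x)-\ell(x+X_\rho)1_{\{\rho<\infty\}}.$$
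Using $\rho$ as a competitor at $x'$, we obtain $G_n(x')\ge G_n(x)+k(n,x)-k(n,x')>0$. ∎

We call two kinds of functionals *test functionals*:

- $L_{\ell,0}$ with $\ell(x)=(a-x)^+$ for some $a\in\mathbb R$;
- $L_{0,k}$ with $k\in\mathcal K$ bounded and equal to zero at all large times.

**Lemma 2.4.** Let $\tau$ be any rule, let $L_1,\dots,L_m$ be test functionals that are finite at $\tau$, and let $\epsilon>0$. Then there is a passage rule $T$ with $L_j(T)\le L_j(\tau)+\epsilon$ for all $j$.

*Proof.* Choose $N\ge1$ such that all costs involved vanish from time $N$ on. Let $L_0:=L_{0,k_0}$ with $k_0(n,x):=1_{\{n<N\}}/(1+e^{-x})$. For $\beta>0$, the lower semicontinuous functional
$$\Phi(\sigma):=L_0(\sigma)+\sum_{j=1}^m\exp\big(\beta(L_j(\sigma)-L_j(\tau))\big)$$
has a minimizer $T$ on $\mathcal R_N$.

Replacing $\tau$ by $\infty$ on $\{\tau\ge N\}$ gives an element of $\mathcal R_N$ and increases none of the $L_j$. Hence $\Phi(T)\le N+m$, and
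$$L_j(T)\le L_j(\tau)+\beta^{-1}\log(N+m).$$
We take $\beta$ so large that the last term is at most $\epsilon$.

Put $\lambda_j:=\beta\exp(\beta(L_j(T)-L_j(\tau)))>0$ and $L:=L_0+\sum_j\lambda_jL_j$. If $\sigma\in\mathcal R_N$ and $L(\sigma)<\infty$, differentiating $\theta\mapsto\Phi((1-\theta)T+\theta\sigma)$ at $0$ gives $L(\sigma)\ge L(T)$. So $T$ minimizes $L$ on $\mathcal R_N$. Since $L$ has the form required in Lemma 2.3, $T$ is a passage rule. ∎

**Theorem 2.5.** For every random walk, each finite rule is dominated by a finite passage rule.

*Proof.* We first show that $T$ is a passage rule if and only if
$$\mathbb P(T>s,\,X_s>q)\;\mathbb P(T=n,\,X_n<q)=0\quad\text{for all }s\le n,\ q\in\mathbb R.\tag{4}$$
For a passage rule, positivity of the first factor gives $q<b(s)\le b(n)$, so the second factor vanishes. Conversely, under (4) the function
$$b(n):=\sup\{q\mid \mathbb P(T>s,X_s>q)>0\text{ for some }s\le n\}$$
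satisfies Definition 2.2. Both factors in (4) are continuous in $T$, so the passage rules form a compact set.

Let $\tau$ be finite. For test functionals $L$ and $\epsilon>0$, consider the closed sets of passage rules with $L(T)\le L(\tau)+\epsilon$. By Lemma 2.4 they have the finite intersection property. Hence one passage rule $T$ satisfies $L(T)\le L(\tau)$ for all test functionals.

Inequality (2) follows by monotone convergence, using $(k\wedge N)1_{\{n<N\}}\uparrow k$. In particular $\mathbb E(T\wedge N)\le\mathbb E(\tau\wedge N)$. Dividing by $N$ and letting $N\to\infty$ shows that $T$ is finite.

Finally, for $\gamma\in\Gamma$ and $K\in\mathbb R$ there is a measure $\nu\ge0$ on $(-\infty,K]$ with
$$\gamma(x\wedge K)=\gamma(K)-\int(a-x)^+\,\nu(da).$$
Tonelli's theorem gives $\mathbb E\gamma(X_T\wedge K)\ge\mathbb E\gamma(X_\tau\wedge K)$, and $K\to\infty$ yields (1). ∎

**Remark 2.6.** No first passage time can be removed from this class. Let $b$ be non-decreasing, let $T=\inf\{n\mid X_n\ge b(n)\}$ be finite, and suppose that $\sigma$ dominates $T$. Taking $k=1_{\{x\ge b(n)\}}$ in (2) gives $\sigma\le T$. On $\{\sigma<T\}$ we have $X_\sigma<b(\sigma)\le X_T$. So (1) with $\gamma(x)=-e^{-x}$ forces $\sigma=T$ a.s.

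The idea of deriving simultaneous optimality from the solutions of weighted problems goes back to Wald and Wolfowitz [14]. Rising boundaries are also special cases of the reverse barriers in Rost's embedding, which for Brownian motion minimizes concave costs of time among the embeddings of a given law (see [3]). In Theorem 2.5 the stopped law is not prescribed but is improved together with the costs.

**Theorem 2.7.**

(a) Under Assumption 2.1, for every random walk and every $\gamma\in\Gamma$, the function $V(n,y)-\gamma(y)$ is non-increasing in $y$ and non-decreasing in $n$. The problem is therefore one-sided, and the boundary $\bar x(n):=\inf\mathcal S_n$ is non-decreasing. The supremum defining $V$ may be restricted to passage rules, and if it is attained, then a passage rule attains it.

(b) Conversely, let $h$ be continuous in the state. If the problem is one-sided for every random walk and every $\gamma\in\Gamma$, then Assumption 2.1 holds.

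*Proof.* (a) Fix $(n,y)$. The function $k(i,x):=\mathbb E\,h(n+i+1,y+x+X_1)$ lies in $\mathcal K$, and every rule satisfies
$$\mathbb E\sum_{i=1}^\tau h(n+i,y+X_i)=\mathbb E\sum_{0\le i<\tau}k(i,X_i).$$
So Theorem 2.5 gives the assertions on passage rules. For a finite passage rule we have $X_T\ge0$. Therefore $\gamma(y+X_T)-\gamma(y)$ is non-negative and non-increasing in $y$. The total cost is non-decreasing in $y$ and non-increasing in $n$. Taking suprema proves the claim.

(b) Suppose first that $x<x'$ and $h(n+1,x')<c<h(n+1,x)$. Choose $r>0$ so large that $c(1+(x'-x)/r)<h(n+1,x)$, and let
$$X_i=ir,\qquad\gamma(z)=\frac cr\,(z\wedge x').$$
From $(n,x'-r)$, one step gains $c-h(n+1,x')>0$. From $(n,x-r)$, the first step costs more than the largest possible increase of $\gamma$. Thus $x-r\in\mathcal S_n$ and $x'-r\notin\mathcal S_n$.

Suppose next that $h(n+1,x_0)<h(n+2,x_0)$. After a translation we may take $x_0=0$. Choose
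$$c_1:=h(n+1,0)<m<c_2<h(n+2,0),$$
then $q\in(0,1)$ with $qm<m-c_1<qc_2$, and then $M>1$ with
$$m/M<\min\{c_2-m,\ m-c_1-qm\}.$$
For $\delta>0$, let the walk have steps $-\delta$ and $M\delta$ with probabilities $q$ and $1-q$. Let $\gamma=-\ell$, where $\ell$ is piecewise linear with kinks at $\delta$ and $(M+1)\delta$, and
$$\ell(0)=c_2,\qquad \ell(\delta)=m,\qquad \ell=0\ \text{ on }[(M+1)\delta,\infty).$$
By the choice of $M$, we have $\gamma\in\Gamma$.

Start at $(n,\delta)$. After one step, $\ell$ is at most $c_2$, while for small $\delta$ a second step costs at least $c_2$. So continuing leads to an expected loss of at least $qc_2+\mathbb E\,h(n+1,\delta+X_1)$. As $\delta\to0$, this tends to $qc_2+c_1>m=\ell(\delta)$.

From $(n,2\delta)$, the expected loss of a single step tends to $qm+c_1<m-m/M=\ell(2\delta)$. Hence $\delta\in\mathcal S_n$ and $2\delta\notin\mathcal S_n$ for small $\delta$. ∎

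**Remark 2.8.** For time-independent $h$, part (a) gives the one-sided shape found in [5, Section 2.1], for pay-offs that are concave on all of $\mathbb R$ and without integrability assumptions. The authors of [5] also identify the threshold as the root of an explicit function. We do not obtain such a formula. However, by comparison of costs, $\bar x(n)$ lies between the thresholds of the time-homogeneous problems with costs $h(n+1,\cdot)$ and $\lim_i h(i,\cdot)$.

### 2.1 Special Case: Costs of Time Only

Let $C$ be non-decreasing with $C(0)=0$, and put $h(i,y)=C(i)-C(i-1)$. Then the first $n$ observations cost $C(n)$, and Theorem 2.7 reads as follows.

**Corollary 2.9.** The problem is one-sided for every random walk and every $\gamma\in\Gamma$ if and only if $C$ is concave.

**Remark 2.10.** The restriction on $C$ does not show up for linear or exponential pay-offs. Suppose that $\gamma\in\Gamma$ has a positive log-concave derivative, which is non-decreasing absolute risk aversion in the sense of Pratt [12]. For $y'<y$, integration gives
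$$\gamma(y'+x)-\gamma(y')\ge\frac{\gamma'(y')}{\gamma'(y)}\big(\gamma(y+x)-\gamma(y)\big)\quad\text{for all }x\in\mathbb R.$$
The factor is at least $1$. So any rule that is profitable at $y$ is profitable at $y'$, whatever $C$ is.

Non-linear costs have been studied before for Brownian motion with a particular pay-off. In that setting, [7] determines the asymptotics of the boundary.

## 3 CONTINUOUS PROBLEM

Backward induction is not available in continuous time. We therefore apply Lemma 2.4 to the dyadic skeletons and pass to the limit in a form of condition (4).

### 3.1 Notation and Main Results

Let $X$ be a Lévy process with $X_0=0$ with respect to a filtration satisfying the usual conditions. Rules are now randomized stopping times with values in $[0,\infty]$. For a Borel function $h:[0,\infty)\times\mathbb R\to[0,\infty]$, put
$$V(t,y):=\sup_\tau\mathbb E\Big(\gamma(y+X_\tau)-\int_0^\tau h(t+s,y+X_s)\,ds\Big),$$
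with the same integrability requirements as before. The sets $\mathcal S_t$, the class $\mathcal K$, domination and test functionals are defined as in Section 2, with integrals in place of sums.

A *passage rule* is a rule $T$ for which there is a non-decreasing right-continuous $b:[0,\infty)\to[-\infty,\infty]$ such that a.s.
$$X_t\le b(t)\ \text{ for }t<T,\qquad X_T\ge b(T-)\ \text{ on }\{0<T<\infty\}.$$
Again $X_T=\sup_{t\le T}X_t\ge0$ on $\{T<\infty\}$.

We use the following theorem of Baxter and Chacon [1] (see also [10]). Identify two rules if they have the same conditional law given $\mathcal F_\infty$. Then the set of rules is compact in the coarsest topology that makes $T\mapsto\mathbb EZ_T$ continuous for every bounded measurable process $Z$ whose paths are continuous on $[0,\infty]$.

**Lemma 3.1.** If $\varphi:[0,\infty)\times\mathbb R\to[0,\infty)$ is lower semicontinuous, then so is $T\mapsto\mathbb E(\varphi(T,X_T);T<\infty)$.

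*Proof.* By monotone convergence, it suffices to prove continuity when $\varphi$ is continuous with compact support. Let $w$ be a bounded modulus of continuity of $\varphi$, and put $Z^\delta_t:=\delta^{-1}\int_t^{t+\delta}\varphi(s,X_s)\,ds$ and $Z^\delta_\infty:=0$. The map $T\mapsto\mathbb EZ^\delta_T$ is continuous. By the strong Markov property,
$$\big|\mathbb EZ^\delta_T-\mathbb E(\varphi(T,X_T);T<\infty)\big|\le\sup_{s\le\delta}\mathbb E\,w(s+|X_s|).$$
The right-hand side does not depend on $T$ and tends to $0$ with $\delta$. ∎

The test functionals of cost type are continuous by the definition of the topology. Hence all test functionals are lower semicontinuous.

**Theorem 3.2.** For every Lévy process, each finite rule is dominated by a finite passage rule.

*Proof.* Let $\mathcal P_n$ be the set of rules $T$ with
$$\mathbb P(T>s,\,X_s>q)\;\mathbb P(s<T<\infty,\,X_T<q)=0\quad\text{for all }s\in2^{-n}\mathbb N_0,\ q\in\mathbb R.\tag{5}$$
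The first factor is lower semicontinuous in $T$, because $1_{(s,\infty]}$ is an increasing limit of continuous functions. The second is lower semicontinuous by Lemma 3.1. So the sets $\mathcal P_n$ are closed, and they decrease in $n$. By (4), $\mathcal P_n$ contains every passage rule of the skeleton $(X_{i2^{-n}})_i$, read in the original time scale.

Let $\tau$ be finite, let $L_1,\dots,L_m$ be test functionals that are finite at $\tau$, and let $\epsilon>0$. Write $\lceil\tau\rceil_n:=2^{-n}\lceil2^n\tau\rceil$ and set
$$\tau_n:=\begin{cases}\lceil\tau\rceil_n&\text{if }X_{\lceil\tau\rceil_n}\ge X_\tau-1,\\ \infty&\text{otherwise.}\end{cases}$$
This is a rule for the skeleton with filtration $(\mathcal F_{i2^{-n}})_i$. By right-continuity, $\tau_n\to\tau$ and $X_{\tau_n}\to X_\tau$ a.s. Moreover, $(a-X_{\tau_n})^+1_{\{\tau_n<\infty\}}\le(a-X_\tau)^++1$. Dominated convergence gives $L_j(\tau_n)\to L_j(\tau)$.

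On rules for the skeleton, each $L_j$ coincides with a test functional of the skeleton. Indeed, a cost $k$ is replaced by
$$k_n(i,x):=\mathbb E\int_0^{2^{-n}}k(i2^{-n}+s,x+X_s)\,ds,$$
which has the same monotonicity properties. For all large $n$, Lemma 2.4 therefore provides $T\in\mathcal P_n$ with $L_j(T)\le L_j(\tau)+\epsilon$ for every $j$.

By the finite intersection property, some $T\in\bigcap_n\mathcal P_n$ satisfies $L(T)\le L(\tau)$ for all test functionals. As in the proof of Theorem 2.5, $T$ is finite and dominates $\tau$.

To see that $T$ is a passage rule, put
$$b_0(t):=\sup\{q\mid\mathbb P(T>s,X_s>q)>0\text{ for some dyadic }s\le t\},\qquad b(t):=b_0(t+).$$
Almost surely, for all dyadic $s<T$ we have $X_s\le b_0(s)$ and, by (5), $X_T\ge b_0(s)$. The first inequality and right-continuity give $X_t\le b(t)$ for all $t<T$. The second gives $X_T\ge b(T-)$ on $\{T>0\}$. ∎

**Remark 3.3.** Remark 2.6 carries over to a finite $T=\inf\{t\mid X_t>b(t)\}$ with $b$ real-valued, non-decreasing and right-continuous. If $\sigma$ dominates $T$, the cost $1_{\{x>b(t)\}}$ gives $\sigma\le T$, and then (1) gives $X_\sigma=X_T$.

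On $\{\sigma<T\}$, the boundary must then equal $X_T$ throughout $[\sigma,T]$. So $X$ rises above its current value immediately after $T$, but not immediately after $\sigma$. By the strong Markov property and Blumenthal's law, this has probability zero.

**Corollary 3.4.** Under Assumption 2.1, all conclusions of Theorem 2.7(a) hold for every Lévy process and every $\gamma\in\Gamma$.

*Proof.* Apply Theorem 3.2 with $k(s,x)=h(t+s,y+x)$, and use $X_T\ge0$ as in the proof of Theorem 2.7(a). ∎

In both time settings, the supremum is attained if, for example, $\gamma$ is bounded above and the cost of never stopping is a.s. infinite. Indeed, the lower semicontinuous loss with $\ell=\sup\gamma-\gamma(y+\cdot)$ has a minimizer among all rules, and this minimizer must be finite.

### 3.2 Discussion of Assumption 2.1

We show first that the assumption is necessary for continuous costs. We then show that, for convex costs of time, the failure of one-sidedness is not confined to specially constructed processes.

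#### 3.2.1 Necessity

**Theorem 3.5.** Let $h$ be real-valued and continuous. The problem is one-sided for every Lévy process and every $\gamma\in\Gamma$ if and only if Assumption 2.1 holds.

*Proof.* Only necessity remains. We use $X_s=rN_s-vs$ in its natural filtration, where $N$ is a Poisson process with rate $\lambda$ and first jump time $J$. We take $\gamma=-\ell$ with $\ell\ge0$ convex, non-increasing and Lipschitz.

Given the randomizing variable, a rule coincides before $J$ with a deterministic time $u\in[0,\infty]$. Its expected loss from $(t,y)$ is then at least
$$\Lambda(u):=e^{-\lambda u}\ell(y-vu)+\int_0^ue^{-\lambda s}h(t+s,y-vs)\,ds,$$
where $\Lambda(\infty)$ is the limit. Hence $y\in\mathcal S_t$ if $\Lambda(u)\ge\ell(y)$ for all finite $u$.

If $\ell$ vanishes in a neighbourhood of $y+r$, the rule $u\wedge J$ has expected loss exactly $\Lambda(u)$ for small $u$. In that case $y\notin\mathcal S_t$ as soon as
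$$\Lambda'(0+)=h(t,y)-\lambda\ell(y)-v\,\ell'(y-)<0.\tag{6}$$

*Monotonicity in the state.* Suppose that $x<x'$ and $h(t,x')<c<h(t,x)$. Take $v=0$ and $\ell(z)=c(\lambda r)^{-1}(x+r-z)^+$. At $y=x$,
$$\Lambda(u)-\ell(x)=\int_0^ue^{-\lambda s}\big(h(t+s,x)-c\big)\,ds.$$
The function $h(t+s,x)-c$ is positive near $s=0$ and bounded below by $-c$. So for large $\lambda$ the integral is non-negative for all $u$, and $x\in\mathcal S_t$. At $y=x'$, condition (6) reads $h(t,x')<c(1-(x'-x)/r)$, which holds for large $r$. Thus $x'\notin\mathcal S_t$.

*Monotonicity in time.* After a translation, suppose that $c:=h(\cdot,0)$ is not non-increasing. Put
$$\bar c_\lambda(t):=\int_0^\infty\lambda e^{-\lambda s}c(t+s)\,ds.$$
If $\bar c_\lambda\le c$ held for all $\lambda$, then $\bar c_\lambda'=\lambda(\bar c_\lambda-c)\le0$, and $c=\lim_{\lambda\to\infty}\bar c_\lambda$ would be non-increasing. Hence there are $\lambda$, $t$ and $m$ with $c(t)<m<\bar c_\lambda(t)$.

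Choose $u_1$ large and then $v>0$ small, such that
$$\int_0^{u_1}e^{-\lambda s}h(t+s,-vs)\,ds>\frac m\lambda,\qquad c(t)<m\Big(1-\frac v\lambda\Big).$$
Take $r=1$ and
$$\ell(z)=\frac m\lambda(1-z)^++\frac{me^{\lambda u_1}}{v}\,z^-.$$
At $y=0$ we have $\Lambda(u)>m/\lambda=\ell(0)$ for $u\ge u_1$. For $u\le u_1$ we have $\Lambda(u)\ge m(e^{-\lambda u}/\lambda+u)\ge m/\lambda$. So $0\in\mathcal S_t$. For small $y>0$, the expression in (6) equals $h(t,y)-m(1-y)+vm/\lambda<0$, so $y\notin\mathcal S_t$. ∎

#### 3.2.2 Convex Costs

Here $X$ is a random walk or a Lévy process, and all times belong to the corresponding time set. Stopping at $\tau$ from time $0$ costs $C(\tau)$. The next lemma says that a rule cannot gain time without either running long or stopping below its starting point.

**Lemma 3.6.** Suppose that $\mathbb P(X_1<0)>0$. For every sufficiently large integer $m$ there is $K<\infty$ such that all finite rules satisfy
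$$\mathbb E(\tau\wedge m)\le K\big(\mathbb P(\tau>m)+\mathbb EX_\tau^-\big).$$

*Proof.* Choose $\eta,B>0$ with $\mathbb P(X_1\le-\eta,\ \sup_{s\le1}X_s\le B)>0$. Requiring this event for the increments on $3m$ successive unit intervals shows that
$$q:=\mathbb P\Big(\sup_{m\le s\le3m}X_s\le-1\Big)>0\quad\text{whenever }m\eta\ge B+1.$$
For $t\ge0$, put $Z_t:=1\wedge(\sup_{t\le s\le t+m}X_s)^-$ and $\Psi(t):=\mathbb EZ_t$. For $t<0$, put $\Psi(t):=0$. Then $\Psi\ge q$ on $[m,2m]$.

Let $Z'$ be defined in the same way from $X_{\tau+\cdot}-X_\tau$. Distinguishing the cases $\tau>m$, $t<\tau\le m$ and $\tau\le m\wedge t$, we find
$$Z_t\le1_{\{\tau>m\}}+X_\tau^-+1_{\{\tau\le m\wedge t\}}Z'_{t-\tau}.$$
Write $\sigma:=\tau\wedge m$ and $\Delta:=\mathbb P(\tau>m)+\mathbb EX_\tau^-$. The strong Markov property gives $\Psi(t)\le\Delta+\mathbb E\Psi(t-\sigma)$. Integrating over $t\in[0,2m)$, with counting measure in discrete time, yields
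$$q\,\mathbb E\sigma\le\mathbb E\int_{[2m-\sigma,2m)}\Psi(t)\,dt\le2m\Delta.$$
So $K=2m/q$ works. ∎

**Theorem 3.7.** Let $X_1$ be integrable with $\mu:=\mathbb EX_1>0$ and $\mathbb P(X_1<0)>0$. Let $C$ be real-valued, non-decreasing and convex with $C(0)=0$. If $C$ is not linear, there is a piecewise linear $\gamma\in\Gamma$ for which $\mathcal S_0$ is not an interval.

*Proof.* Put $c:=\inf_{s>0}C(s)/s$ and $\tilde C(s):=C(s)-cs\ge0$. The ratio $C(s)/s$ is non-decreasing and not constant. Hence there are $\delta\in(0,1]$ and an integer $m\ge1$, large enough for Lemma 3.6, such that $\tilde C(s)\ge\delta s$ for $s>m$. By that lemma,
$$\mathbb E\tau\le(K+1)\,\mathbb E(\tau;\tau>m)+K\,\mathbb EX_\tau^-.$$
With $\epsilon:=\delta/(K+1)$, every finite rule therefore satisfies
$$\epsilon\,\mathbb E\tau\le\mathbb E\tilde C(\tau)+\mathbb EX_\tau^-.\tag{7}$$

For $R>0$, let
$$\gamma(x):=\frac{c+\epsilon}{\mu}\,(x\wedge2R)-x^-.$$
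Clearly $2R\in\mathcal S_0$. A rule with finite expected cost has finite mean, so Wald's identity and (7) give
$$\mathbb E\big(\gamma(X_\tau)-C(\tau)\big)\le\epsilon\,\mathbb E\tau-\mathbb E\tilde C(\tau)-\mathbb EX_\tau^-\le0=\gamma(0).$$
Thus $0\in\mathcal S_0$ for every $R$.

Finally, choose $s>0$ with $C(s)<(c+\epsilon)s$. By dominated convergence, $\mathbb E\gamma(R+X_s)-\gamma(R)\to(c+\epsilon)s$ as $R\to\infty$. Hence $R\notin\mathcal S_0$ for large $R$. ∎

For each such process, including Brownian motion with positive drift, the linear costs are thus the only convex ones that give a one-sided problem for all $\gamma\in\Gamma$. The hypothesis $\mathbb P(X_1<0)>0$ is needed. Without it, every rule has $X_\tau\ge0$, and the problem is one-sided for every $C$.

## 4 CONNECTION TO DISCOUNTED PROBLEMS

Lin and Yao [9] proved that, under a constant discount rate, non-decreasing log-concave right-continuous pay-offs give one-sided problems for all random walks and Lévy processes. See also [4], and [6] for a converse concerning the pay-off. We now determine all discount functions with this property. The comparison of starting points by log-concavity is taken from these works, and we combine it with the induction of Lemma 2.3.

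Let $D$ be a positive non-increasing function of time with $D(t)\to0$, continuous in the continuous time case. Let $\gamma:\mathbb R\to[0,\infty)$ be non-decreasing and log-concave, and put
$$W(t,y):=\sup_\tau\mathbb E\Big(\frac{D(t+\tau)}{D(t)}\,\gamma(y+X_\tau);\ \tau<\infty\Big).$$
As with the costs above, discounting refers to calendar time, so the problem is time-consistent. We call it one-sided if $\{y\mid W(t,y)=\gamma(y)>0\}$ is an upper set for each $t$.

**Theorem 4.1.** The discounted problem is one-sided for every random walk (respectively, every Lévy process) and every such $\gamma$ if and only if $D$ is log-convex. In that case the boundary is non-decreasing.

*Proof.* *Sufficiency.* Let $D$ be log-convex. Then $D(t+s)/D(t)$ is non-decreasing in $t$, so the stopping sets shrink with time.

Let $y'<y$ with $\gamma(y')>0$ and $W(t,y)>\gamma(y)$. We have to show that $W(t,y')>\gamma(y')$. We may assume $t=0$. Replacing $\gamma$ by $\gamma\wedge K$ for a large $K$, we may also assume $\gamma\le K$.

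Consider first a random walk. Put $d_n:=D(n+1)/D(n)$, $U_N:=K$ and, for $n<N$,
$$Q_n(x):=d_n\,\mathbb E\,U_{n+1}(x+X_1),\qquad U_n:=\gamma\vee Q_n,\qquad B_n:=\{\gamma\ge Q_n\}.$$
These describe the problem in which stopping is forced at time $N$, with pay-off $K$. Hence
$$W(0,\cdot)\le U_0\le W(0,\cdot)+KD(N)/D(0).\tag{8}$$
Since $d_n\le d_{n+1}\le1$, backward induction gives $0<Q_n\le Q_{n+1}$, and so $B_n\supset B_{n+1}$.

Suppose that $B_{n+1},\dots,B_{N-1}$ are upper sets, and let $x\notin B_n$. Then $x$ lies in none of these sets. The value $Q_n(x)$ is attained by stopping at the first $\rho\ge1$ with $x+X_\rho\in B_{n+\rho}$, or at time $N$ if there is none. So $X_\rho>0$ whenever this rule stops before $N$.

Let $x'<x$ with $\gamma(x')>0$. Log-concavity gives $\gamma(x'+z)/\gamma(x')\ge\gamma(x+z)/\gamma(x)$ for $z\ge0$, and also $K/\gamma(x')\ge K/\gamma(x)$. Using $\rho$ at $x'$, we get
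$$\frac{Q_n(x')}{\gamma(x')}\ge\frac{Q_n(x)}{\gamma(x)}>1.\tag{9}$$
Points with $\gamma(x')=0$ do not lie in $B_n$ either. Thus $B_n$ is an upper set, which completes the induction.

By (8), $y\notin B_0$. Applying (9) with $n=0$ and letting $N\to\infty$ in (8) gives $W(0,y')/\gamma(y')\ge W(0,y)/\gamma(y)>1$.

Now let $X$ be a Lévy process. Since $\gamma(y')>0$, the function $\gamma$ is continuous at $y$. So there are a rule $\tau$ and $\epsilon>0$ such that the expected reward of $\tau$ from $y$ exceeds $\gamma(y+\epsilon)$. By right-continuity of $X$, monotonicity of $\gamma$ and Fatou's lemma, the expected reward of $\lceil\tau\rceil_n$ from $y+\epsilon$ also exceeds $\gamma(y+\epsilon)$ for large $n$. The random walk case, applied to this skeleton, gives $W(0,y')>\gamma(y')$.

*Necessity in discrete time.* Suppose that $d_n>d_{n+1}$. Choose $q>0$ so small that $g:=d_n(1-q+qd_{n+1})$ lies in $(d_{n+1},1)$. Let the walk have steps $-1$ and $M$ with probabilities $q$ and $1-q$, and let $\gamma(x)=1_{\{x\ge0\}}\min\{1,g+x/M\}$.

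From $(n,0)$, continuing yields at most $g=\gamma(0)$. From $(n,1)$, one step yields $d_n(1-q+qg)>g$, which exceeds $\gamma(1)$ for large $M$. So the problem is not one-sided.

*Necessity in continuous time.* Put
$$\bar D_\lambda(t):=\int_0^\infty\lambda e^{-\lambda s}D(t+s)\,ds,\qquad g_\lambda:=\bar D_\lambda/D\in(0,1).$$
Then $(\log\bar D_\lambda)'=\lambda(1-1/g_\lambda)$. If every $g_\lambda$ is non-decreasing, then every $\bar D_\lambda$ is log-convex, and so is $D=\lim_{\lambda\to\infty}\bar D_\lambda$.

Otherwise, choose $\lambda$, $t$ and $u>0$ with $g:=g_\lambda(t)>g_\lambda(t+u)$. Take $X_s=N_s-vs$ with $v>0$, where $N$ is a Poisson process with rate $\lambda$ and first jump time $J$. Let $\gamma(x)=1_{\{x\ge0\}}\min\{1,g+x\}$.

From $(t,0)$, the pay-off vanishes at all times in $(0,J)$, so continuing yields at most $\mathbb E\,D(t+J)/D(t)=g=\gamma(0)$. From $(t,vu)$, the rule $u\wedge J$ yields
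$$g+e^{-\lambda u}\,\frac{D(t+u)}{D(t)}\,\big(g-g_\lambda(t+u)\big).$$
This is larger than $g$ and does not depend on $v$, so it exceeds $\gamma(vu)$ for small $v$. Again the problem is not one-sided. ∎

For instance, the hyperbolic discount functions $D(t)=(1+\alpha t)^{-\beta}$, with $\alpha,\beta>0$, give one-sided problems for all these processes and pay-offs, whereas $D(t)=e^{-t^2}$ does not.
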